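# A computational threshold for the optimal design of delay-based reservoir computers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-delay reservoir computer is adapted to a task through its input mask. We study the problem of finding the mask that maximizes the capacity of the exact nonlinear reservoir at a fixed level of readout noise. Its complexity changes abruptly when the largest slope $L$ of the nonlinearity crosses one. If $L<1$ and the mask has finitely many levels, a polynomial time algorithm finds, for every data set and every sufficiently large number $N$ of neurons, a mask whose error is within a factor $1+N^{-a}$ of the global optimum, with $a>0$. If $L>1$ and two of the levels are sufficiently close, it is NP-hard under randomized reductions to tell an optimal capacity near one from an optimal capacity near zero on worst-case data. The results hold in continuous and in discrete time, for bounded nonlinearities with two bounded derivatives that are monotone or have a nondegenerate extremum. For the Ikeda kernel and the Mackey-Glass kernel with exponent two, the threshold lies at unit feedback gain.

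**Key Words:** Reservoir computing, time-delay reservoir, input mask, architecture optimization, optimal design, computational complexity.

A **time-delay reservoir (TDR)** replaces a recurrent neural network by one nonlinear node in a delayed feedback loop [1, 2]. Its readout is trained by linear regression, but its performance also depends on the **input mask** that distributes each input value along the loop. The mask has one entry per neuron, so it cannot be optimized by scanning.

Grigoryeva, Henriques, Larger, and Ortega [3] formulated this **design problem** as the maximization of a capacity. They derived an approximate capacity formula by partially linearizing the reservoir at a stable equilibrium, and they observed numerically that optimized masks outperform random ones. Other approaches use task-independent masks that contain all short binary patterns [4], or gradient descent on the mask [5]. More recent work provides design criteria for linear or linearized delay reservoirs [6, 7]. To our knowledge, no efficient method has been proved to approach the best mask of the nonlinear device for a prescribed task, and no obstruction to doing so was known.

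We show that stability decides the question. When the reservoir is contractive, its design can be carried out almost optimally in polynomial time, without linearization. When the nonlinearity has a slope of modulus larger than one, even a crude approximation is NP-hard, under mild conditions on the kernel and the mask levels. The classical hardness results for neural networks, such as [8], concern networks with trainable connections. Here the device is fixed and the boundary is a value of its physical gain. The situation resembles the computational transition of the hard-core model [9, 10].

We consider the equation

$$\dot x(t)=-x(t)+f\big(x(t-\tau)+I(t)\big),\qquad \tau=Nd, \tag{1}$$

where $N$ is the number of **virtual neurons** and $d>0$ is their separation. Throughout, the **nonlinear kernel** $f$ is $C^2$, and $f,f',f''$ are bounded. We set

$$B:=\sup|f|,\qquad L:=\sup|f'|,$$

and call $L$ the **loop gain**. During the $i$th subinterval of the $t$th delay period the forcing equals $c_iz_t$, where $\mathbf c\in\mathbb R^N$ is the mask and $z_t\in\mathbb R$ is the input. The input gain is absorbed in the mask.

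Measure time in units of $d$, let the **layer** $x_t:(0,N]\to\mathbb R$ be the solution during the $t$th period, and put $c(s):=c_{\lceil s\rceil}$. Variation of constants gives

$$x_t(s)=\mathbb E\Big[f\big(x_{t-1}(s-J)+c(s-J)z_t\big)\mathbf 1_{J<s}\Big]+\mathbb P(J\ge s)\,x_{t-1}(N), \tag{2}$$

where $J$ is exponential with rate $d$. The **discrete time TDR** of [3] is also given by (2), with $J$ integer valued and $\mathbb P(J\ge j)=(1+d)^{-j}$ for $j\ge0$. We treat both cases at once. The initial layer is a fixed constant $x_*\in[-B,B]$, for instance an equilibrium.

A **task** is a random pair $(\mathbf z,y)$ formed by a finite input sequence $\mathbf z=(z_1,\dots,z_T)$ and a target with $0<\operatorname{var}y<\infty$. A **data set** is the uniform distribution on a finite list of such pairs. With $\mathbf X:=(x_T(1),\dots,x_T(N))^\top$ and a fixed $\lambda>0$, the **error** and the **capacity** of a mask are

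$$\mathcal E(\mathbf c):=\frac1{\operatorname{var}y}\min_{\mathbf W,w_0}\Big(\mathbb E\big[(\mathbf W^\top\mathbf X+w_0-y)^2\big]+\lambda\|\mathbf W\|^2\Big),\qquad C(\mathbf c):=1-\mathcal E(\mathbf c). \tag{3}$$

Thus $\mathcal E$ is the normalized value of the ridge problem used for training in [3]. Equivalently, it is the best normalized error when each neuron is measured with independent centered noise of variance $\lambda$.

## 1 Results

All the statements in this section are proved in the Supplementary Material.

### 1.1 The stable regime: globally optimal design

Let $\mathcal A$ be the set of admissible **mask levels** and $\mathcal Z$ the set of input values. We use the following **stability condition**.

**(S)** There are an interval $\mathcal I\ni x_*$ and $\rho\in(0,1)$ such that, for all $c\in\mathcal A$ and $z\in\mathcal Z$, the map $x\mapsto f(x+cz)$ sends $\mathcal I$ into itself and is $\rho$-Lipschitz there.

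If $L<1$, then (S) holds with no restriction on the inputs. It also holds in the regime studied in [3], where $x_*$ is an equilibrium with $|f'(x_*)|<1$ and the forcing is small enough.

**Theorem 1.1.** *Fix $f,d,x_*,\lambda$ and sets $\mathcal A,\mathcal Z$ that satisfy (S).*

**(i)** *If $\mathcal A$ is finite, there are $a>0$, $N_0$, and a deterministic algorithm that, given $N\ge N_0$ and a data set with inputs in $\mathcal Z$, returns $\mathbf c\in\mathcal A^N$ with*

$$\mathcal E(\mathbf c)\le(1+N^{-a})\min_{\mathbf c'\in\mathcal A^N}\mathcal E(\mathbf c').$$

*Its running time is polynomial in $N$ and in the size of the data set.*

**(ii)** *If $\mathcal A$ is a compact interval and $\mathcal Z$ is bounded, the same holds with the factor $1+e^{-a\sqrt{\log N}}$ and with the running time multiplied by $N^{O(\log N)}$.*

Time counts arithmetic operations and runs of reservoirs with $O(\log N)$ neurons, whose outputs are needed to precision $N^{-2}$. The constants do not depend on the data. The guarantee is multiplicative, so it remains informative when the optimal error is very small.

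**The mechanism.** Under (S), each neuron essentially depends on $O(\log N)$ neighboring mask entries. We reserve a vanishing fraction of the mask for a preamble that contains many copies of every short pattern. Once it is present, no short block of neurons has a large influence on the regression. The error is then almost linear under the exchange of one block, and convexity turns local optimality into global near-optimality.

### 1.2 Beyond unit gain: hardness of design

**Theorem 1.2.** *Suppose that $L>1$ and that $f$ is monotone or has a nondegenerate critical point. Fix $d,x_*,\lambda$, $\delta\in(0,1/2)$, and $K\ge1$. There is $\epsilon_0>0$ with the following property. Let $c^{(0)},c^{(1)}$ be nonzero levels with $0<|c^{(1)}/c^{(0)}-1|<\epsilon_0$, and let $\mathcal A_N\subset\mathbb R$ be any sets with $|\mathcal A_N|\le\exp((\log N)^K)$ for large $N$. Given a data set and $N$ in unary, it is NP-hard under randomized polynomial time reductions to distinguish between the following cases:*

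**(i)** *Some mask in $\{c^{(0)},c^{(1)}\}^N$ has capacity at least $1-\delta$.*

**(ii)** *Every mask with entries in $\mathcal A_N$ and length at most $N(\log N)^K$ has capacity at most $\delta$.*

*This holds with targets $\pm1$ and inputs in a fixed finite set of rational numbers.*

Thus neither a polylogarithmic factor of extra neurons nor polylogarithmically many bits per mask entry removes the difficulty.

**The mechanism.** Signals in (2) drift along the delay line and spread as they move. When $L>1$, suitable inputs amplify and reshape them, and they also amplify the small difference between two mask levels. Pulses can then travel indefinitely and read the mask as a tape, at a constant cost in neurons per stored bit. We encode a label cover problem in the choice of what to store.

### 1.3 The Ikeda and Mackey-Glass reservoirs

The kernels $f(u)=\eta\sin^2(u+\phi)$ and $f(u)=\eta u/(1+u^2)$, with $\eta>0$, have nondegenerate maxima and satisfy $L=\eta$. The two theorems therefore give the following statement.

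**Corollary 1.3.** *Fix one of these kernels, $d,x_*,\lambda$, a finite set $\mathcal A$ of levels, and $\delta\in(0,1/2)$.*

**(i)** *If $\eta<1$, a mask whose capacity is within $N^{-a}$ of the optimum can be found in polynomial time for all large $N$, with $a>0$.*

**(ii)** *If $\eta>1$ and $\mathcal A$ contains two distinct levels whose ratio is sufficiently close to one, it is NP-hard under randomized reductions to distinguish an optimal capacity of at least $1-\delta$ from one of at most $\delta$.*

## 2 Discussion

Stability was used in [3] to justify an approximate formula for the capacity. Our results give it a second role: it makes the exact capacity tractable to optimize, and the gain at which this guarantee ends cannot be improved. On unrestricted data the relevant quantity is the largest slope of $f$, because the inputs can move the reservoir away from its equilibrium.

Random masks do not meet the guarantee of Theorem 1.1, even in the simplest task. Take the discrete time TDR with $\mathcal A=\{\pm1\}$, $T=1$, and $z_1=y$ a uniform sign, and assume that $f(x_*+1)\ne f(x_*-1)$. The centered $i$th neuron is then a fixed multiple of $y\,\mathbb E[c_{i-J}\mathbf 1_{J<i}]$. The square of this last expectation averages asymptotically to $1$ for a constant mask and to $d/(2+d)$ for a uniformly random one. The random mask hence loses a factor $1+2/d$ in the error.

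The results have several limitations. Theorem 1.1 is asymptotic at fixed $\lambda$, and its running time exponent grows as $\rho$ approaches one or $d$ approaches zero. We do not claim that the algorithm is practical as it stands. The capacity reported in [3] omits the penalty term when evaluating the ridge readout. The proof of Theorem 1.2 applies unchanged to that quantity, whereas Theorem 1.1 concerns (3). Theorem 1.2 is a worst-case statement, and it does not cover the levels $\{\pm1\}$ or masks of unlimited precision. The critical case $L=1$ is left open.

# Supplementary material

## A Notation

A **word** is a finite sequence of mask levels or of inputs, and juxtaposition denotes concatenation. For a vector $v$ in a Hilbert space, $v\otimes v$ is the operator $r\mapsto\langle v,r\rangle v$. The order of self-adjoint operators is written $\preceq$. The symbol $I(\cdot\,;\cdot)$ denotes mutual information in natural units. Auxiliary symbols are local to each appendix unless stated otherwise.

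## B Locality of the reservoir map

Following the space-time view of delay equations [11], we also use the **line system**

$$x_t=\mathcal K\big[f(x_{t-1}+c\,z_t)\big],\qquad \mathcal Kh(s):=\mathbb E\,h(s-J),\quad s\in\mathbb R, \tag{B.1}$$

whose mask is indexed by $\mathbb Z$.

**Lemma B.1.** *Let $x,x'$ be solutions of (2) or (B.1), possibly with different masks and lengths, driven by the same inputs. Suppose that their masks and initial layers coincide, after translation, on windows $(o,o+\ell]$ and $(o',o'+\ell]$ of their domains. Let $\rho>0$ be $L$ or, for reservoirs that satisfy (S), the constant in (S). If $\kappa>0$ and $\Omega:=\max(1,\rho\,\mathbb Ee^{\kappa J})<\infty$, then*

$$\Delta_t(s):=|x_t(o+s)-x'_t(o'+s)|\le\frac{2B}\rho\,\Omega^te^{-\kappa s},\qquad 0<s\le\ell.$$

**Proof.** On the event $J\ge s$, both recursions average numbers in $[-B,B]$. Hence

$$\Delta_t(s)\le\rho\,\mathbb E\big[\Delta_{t-1}(s-J)\mathbf 1_{J<s}\big]+2B\,\mathbb P(J\ge s).$$

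By induction, the right side is at most $2B\,\Omega^{t-1}\,\mathbb Ee^{-\kappa(s-J)}$. $\square$

Under (S) we fix $\kappa>0$ so small that $\Omega=1$.

**Corollary B.2.** *Assume (S). The following bounds hold uniformly in the inputs and in time.*

**(i)** *Two neurons located at the ends of identical mask windows of length $\ell$ differ by $O(e^{-\kappa\ell})$.*

**(ii)** *If two masks have the same first $\ell$ and the same last $\ell$ entries, their first $\ell$ neurons differ by $O(e^{-\kappa\ell})$.*

**(iii)** *If $\mathcal Z$ is bounded and two masks differ entrywise by at most $\nu$, their neurons differ by $O(\nu)$.*

**Proof.** Part (i) is Lemma B.1. In (ii), part (i) bounds the difference of the last neurons at all times. Induction in (2) extends the same bound to $(0,\ell]$. In (iii), the bound $L\nu\sup_{z\in\mathcal Z}|z|/(1-\rho)$ on the difference of the layers is preserved by (2). $\square$

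## C The design algorithm: proof of Theorem 1.1

We use the exchange method of experimental design [12]. Madan, Singh, Tantipongpipat, and Xie [13] analyzed that method by limiting the influence of individual design vectors. Here the vectors cannot be selected independently, and their influence is limited by a preamble related to the masks of [4].

In case (ii), we first replace $\mathcal A$ by a grid of mesh $N^{-2}$. By Corollary B.2(iii) and (C.1) below, this changes the optimal error by a factor $1+O(1/N)$. We assume throughout that $|\mathcal A|\ge2$ and that $N$ is large.

### C.1 Reduction to windows

Work in the Hilbert space of centered functions on the data set. Center the neurons $X_i$ and the target, and normalize $\|y\|=1$. The dual form of ridge regression is

$$\mathcal E(\mathbf c)=\lambda F\Big(\lambda+\sum_iX_i\otimes X_i\Big),\qquad F(\Gamma):=\langle y,\Gamma^{-1}y\rangle.$$

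The function $F$ is decreasing for $\preceq$. If $\|X_i-X_i'\|=O(N^{-2})$ for all $i$, the triangle inequality for the vectors $(\sqrt\lambda\,r,(\langle X_i,r\rangle)_i)$ gives

$$\lambda+\sum_iX_i\otimes X_i\preceq(1+O(1/N))\Big(\lambda+\sum_iX'_i\otimes X'_i\Big). \tag{C.1}$$

Let $\ell:=\lceil2\kappa^{-1}\log N\rceil$. For a word $v$ of length $\ell$, let $\varphi(v)$ be the centered last neuron of the TDR with mask $v$. For a longer word $w$, set

$$Y(w):=\sum_v\varphi(v)\otimes\varphi(v),$$

where $v$ runs over the windows of length $\ell$ of $w$, with multiplicity.

The **ends** of a mask are the words $b,b'$ formed by its first and last $\ell$ entries. Let $\Psi(b,b')$ be the sum of $X_i\otimes X_i$ over the first $\ell-1$ neurons of the TDR with mask $bb'$. Corollary B.2 and (C.1) yield

$$\mathcal E(\mathbf c)=(1+O(1/N))\,\lambda F(\widetilde\Gamma(\mathbf c)),\qquad\widetilde\Gamma(\mathbf c):=\lambda+\Psi(b,b')+Y(\mathbf c). \tag{C.2}$$

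Errors of size $O(N^{-2})$ in computing these vectors affect neither (C.2) nor the estimates below.

### C.2 The preamble

Write $\zeta:=N^{-a}$ in case (i) and $\zeta:=e^{-a\sqrt{\log N}}$ in case (ii), and let $m:=\lceil\ell/\zeta\rceil$.

**Lemma C.1.** *If $a>0$ is small enough, there is an explicit word $p$ of length at most $2\ell\sqrt N$, independent of the data, such that*

$$Y(w)\preceq\zeta\,(\lambda+Y(p))\qquad\text{for all }w\in\mathcal A^m.$$

**Proof.** In case (i), list all the words of length $k:=\min(\ell,\lfloor\frac14\log_{|\mathcal A|}N\rfloor)$. In case (ii), list all the words of length $k:=\lfloor\frac14\sqrt{\log N}\rfloor$ over a subgrid with $O(e^k)$ points and mesh $O(e^{-k})$. In both cases there are at most $N^{1/4}$ words. Extend each of them on the left to length $\ell$, repeat it $\lceil N^{1/4}\rceil$ times, and concatenate the results to form $p$.

By Corollary B.2, for each $v\in\mathcal A^\ell$ one of the extended words $v'$ satisfies $\|\varphi(v)-\varphi(v')\|=O(e^{-\kappa'k})$, where $\kappa':=\min(\kappa,1)$. Therefore

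$$\varphi(v)\otimes\varphi(v)\preceq2\varphi(v')\otimes\varphi(v')+O(e^{-2\kappa'k})\preceq O\big(N^{-1/4}+e^{-2\kappa'k}\big)(\lambda+Y(p)).$$

For small $a$ the last coefficient is at most $\zeta^3$. Sum over the at most $m$ windows of $w$ and use $m\zeta^2\to0$. $\square$

### C.3 Block exchange

Fix the ends $b,b'$. After adding fewer than $m$ entries to $p$, we can consider masks of length $N$ of the form

$$\mathbf c=b\,p\,w_1\cdots w_M\,b',\qquad w_j\in\mathcal A^m.$$

Set

$$\Gamma_0:=\lambda+\Psi(b,b')+Y(p),\qquad\Gamma:=\Gamma_0+\sum_{j=1}^MY(w_j)\preceq\widetilde\Gamma(\mathbf c).$$

Starting from arbitrary blocks, repeat the following steps.

1. Compute $r:=\Gamma^{-1}y$ and define $G(w):=\langle r,Y(w)r\rangle$.
2. Find a maximizer $w^*$ of $G$ on $\mathcal A^m$, and a current block $w_j$ with the smallest value of $G$.
3. Replace $w_j$ by $w^*$ if this lowers $F(\Gamma)$ by more than $\zeta F(\Gamma)/M$. Otherwise stop.

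**Lemma C.2.** *At termination, every mask $\mathbf c'\in\mathcal A^N$ with ends $b,b'$ satisfies $F(\Gamma)\le(1+O(\zeta))F(\widetilde\Gamma(\mathbf c'))$.*

**Proof.** Put $\Delta:=Y(w^*)-Y(w_j)$. The resolvent identity gives

$$F(\Gamma+\Delta)=F(\Gamma)-G(w^*)+G(w_j)+\langle\Delta r,(\Gamma+\Delta)^{-1}\Delta r\rangle.$$

We have $\Gamma+\Delta\succeq\Gamma_0$, and Lemma C.1 implies $Y(w)\Gamma_0^{-1}Y(w)\preceq\zeta Y(w)$. The last term is hence at most $2\zeta(G(w^*)+G(w_j))$. Moreover,

$$MG(w_j)\le\sum_iG(w_i)=F(\Gamma)-\langle r,\Gamma_0r\rangle.$$

The stopping rule now yields

$$(1-2\zeta)MG(w^*)\le(1+2\zeta)\big(F(\Gamma)-\langle r,\Gamma_0r\rangle\big)+\zeta F(\Gamma).$$

All the windows of $\mathbf c'$ are covered by $M':=\lceil N/(m-\ell)\rceil=(1+O(\zeta))M$ subwords of length $m$. Thus

$$\langle r,\widetilde\Gamma(\mathbf c')r\rangle\le\langle r,\Gamma_0r\rangle+M'G(w^*)\le(1+O(\zeta))F(\Gamma).$$

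The claim follows from the Cauchy-Schwarz inequality

$$F(\Gamma)^2=\langle y,r\rangle^2\le F(\widetilde\Gamma(\mathbf c'))\,\langle r,\widetilde\Gamma(\mathbf c')r\rangle.\qquad\square$$

Run the procedure for every pair of ends and return the mask with the smallest final $F(\Gamma)$. By (C.2) and Lemma C.2, its error is within a factor $1+O(\zeta)$ of the optimum. Decreasing $a$ absorbs the constant.

Since $\lambda\preceq\Gamma\preceq O(N)$, each run has $O(M\zeta^{-1}\log N)$ iterations. The function $G$ is a sum over windows, so dynamic programming on the last $\ell-1$ entries maximizes it in $O(m|\mathcal A|^\ell)$ operations once the numbers $\langle r,\varphi(v)\rangle$ are known. There are $|\mathcal A|^{2\ell}$ pairs of ends. Finally, $|\mathcal A|^\ell$ is $N^{O(1)}$ in case (i) and $N^{O(\log N)}$ in case (ii). This proves Theorem 1.1. $\square$

## D The reservoir as an automaton above unit gain

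In this appendix $f$ satisfies the hypotheses of Theorem 1.2. We work with the line system and a mask $c=1+\epsilon\chi$, where $\chi$ takes the values $0$ and $1$. Two nearby levels can be put in this form by rescaling the inputs. Exchanging the levels reverses the sign of $\epsilon$, so we may choose that sign.

### D.1 Working points and small signals

Let $U$ be a connected component of $\{|f'|>1\}$. It is bounded because $f$ is. Let $\bar u$ be its right endpoint. For $0<\varsigma\le1$, let $u(\varsigma)$ be the first point of $[\bar u,\infty)$ at which $|f'|=\varsigma$. This point also exists because $f$ is bounded.

**Lemma D.1.** *As $\varsigma\downarrow0$, the values $f(u(\varsigma))$ converge to a limit $q_\infty$, and $\varsigma u(\varsigma)\to0$. There is $u_+\in U$ such that, with $\mu:=f'(u_+)$,*

$$\omega:=u_+-q_\infty+\frac{u_+-f(u_+)}{\mu-1}\ne0.$$

**Proof.** On $[\bar u,u(\varsigma)]$ the derivative has constant sign and modulus at least $\varsigma$. Hence $f(u(\varsigma))$ is monotone in $\varsigma$ and converges. For $\varsigma<\varsigma'$ we have

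$$\varsigma\,(u(\varsigma)-u(\varsigma'))\le|q_\infty-f(u(\varsigma'))|.$$

Letting first $\varsigma$ and then $\varsigma'$ tend to zero gives $\varsigma u(\varsigma)\to0$.

If $\omega$ vanished for every $u_+\in U$, then $f'(u)(u-q_\infty)=f(u)-q_\infty$ on $U$. Differentiation would give $f''=0$ on $U$, which is incompatible with $|f'(\bar u)|=1$. $\square$

Fix this $u_+$. Consider a layer $x_0=q_0+\alpha_0h_0$ with **base** $q_0$ and **scale** $\alpha_0\ne0$. A sequence of **working points** $u_1,\dots,u_k$ with slopes $\mu_t:=f'(u_t)\ne0$ determines an input word and further quantities by

$$q_t:=f(u_t),\qquad z_t:=u_t-q_{t-1},\qquad\alpha_t:=\mu_t\alpha_{t-1},\qquad b_t:=\epsilon z_t/\alpha_{t-1}.$$

We call $\sum_t|\alpha_{t-1}/\mu_t|$ the **distortion** of the word, and we write $x_t=q_t+\alpha_th_t$.

**Lemma D.2.** *Suppose that $\|h_0\|_\infty+\sum|b_t|\le H-1$ and that $\varrho:=\frac12\|f''\|_\infty H^2\sum|\alpha_{t-1}/\mu_t|\le1$. Then $\|h_k\|_\infty\le H$ and*

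$$\Big\|h_k-\mathcal K^kh_0-\sum_{t=1}^kb_t\mathcal K^{k-t+1}\chi\Big\|_\infty\le\varrho.$$

**Proof.** We have $x_t=\mathcal Kf(u_t+\alpha_{t-1}(h_{t-1}+b_t\chi))$. As long as $\|h_{t-1}+b_t\chi\|_\infty\le H$, Taylor's formula gives $h_t=\mathcal K(h_{t-1}+b_t\chi)$ up to an error of at most $\frac12\|f''\|_\infty H^2|\alpha_{t-1}/\mu_t|$. Since $\mathcal K$ does not increase the supremum norm, both claims follow by induction. $\square$

**Rescaling words.** Any positive scale $\alpha$ can be changed into any other positive scale $\alpha'$ by a word of length $O(1+|\log(\alpha/\alpha')|)$ and distortion $O(\alpha+\alpha')$. Use pairs of steps with slope $\mu$ if $\alpha'>\alpha$ and with slope $1/\mu$ otherwise, and finish with one pair of intermediate slope. All these slopes occur on the compact interval $[u_+,u(1/|\mu|)]$. The moduli of the intermediate scales lie between $\alpha$ and $\alpha'$.

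### D.2 Signal restoration

The **scalar action** of an input word is the composition $G$ of the maps $x\mapsto f(x+z_t)$. A translation of the argument of $G$ can be absorbed in the first input.

**Lemma D.3.** *Let $-H<\theta_0<\theta_1<H$ and $\delta'>0$. There are a scalar action $G$, a number $q$, and arbitrarily small $\alpha,\beta>0$ such that $\Theta(h):=(G(\beta h)-q)/\alpha$ satisfies*

$$\Theta([-H,\theta_0])\subset[-\delta',\delta'],\qquad\Theta([\theta_1,H])\subset[1-\delta',1+\delta'],\qquad\Theta([-H,H])\subset[-\delta',1+\delta'].$$

**Proof.** *Case 1: $f$ has a nondegenerate critical point.* We use the familiar device of magnifying an activation function to obtain linear and quadratic maps (see, for example, [14]). Call a continuous map **realizable** if, on every compact set, it is a uniform limit of maps of the form $\Theta$ with $\alpha,\beta\downarrow0$.

Realizability is preserved by composition on either side with increasing affine maps. Two realizable maps can also be composed: insert a rescaling word between them, whose error tends to zero by Lemma D.2 with $\epsilon=0$.

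Taylor expansion at the critical point realizes $h^2$ or $-h^2$. Expansion at a nearby point with negative slope realizes $-h$. Hence all the iterates of $g(h):=1-(1-h^2)^2$ are realizable. This map is increasing on $[0,1]$. With $h^*:=(\sqrt5-1)/2$, its iterates converge to $0$ on $[0,h^*)$ and to $1$ on $(h^*,1]$. It suffices to precompose a high iterate with an increasing affine map that sends $[-H,H]$ into $[0,1]$ and $(\theta_0+\theta_1)/2$ to $h^*$.

*Case 2: $f$ is monotone.* Let $g$ be the second iterate of $x\mapsto f(x+u_+-f(u_+))$. It is bounded and nondecreasing, and $x^0:=f(u_+)$ is a fixed point with slope $\mu^2>1$. Let $x^-<x^0<x^+$ be the nearest other fixed points. The iterates of $g$ preserve $[x^-,x^+]$ and converge to $x^-$ on $[x^-,x^0)$ and to $x^+$ on $(x^0,x^+]$.

The continuous function $z\mapsto|f(x^++z)-f(x^-+z)|$ is not identically zero and vanishes at infinity, so it takes arbitrarily small positive values. This gives a nondecreasing scalar action $G_1$ for which $\alpha:=G_1(x^+)-G_1(x^-)$ is positive and arbitrarily small. If $f$ is nonincreasing, we append one step at $u_+$ to restore the orientation.

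Put $q:=G_1(x^-)$. Map $[-H,H]$ into $[x^-,x^+]$ affinely, with small slope $\beta>0$ and with $(\theta_0+\theta_1)/2$ sent to $x^0$. Then apply a high iterate of $g$, followed by $G_1$. $\square$

### D.3 The simulation

Fix $0<\delta_1\le10^{-3}$ and set

$$n:=|\epsilon|^{-1/5},\qquad D:=2\sqrt{n\operatorname{var}J},\qquad R:=\lfloor n\,\mathbb EJ/D\rfloor.$$

The **slots** are the intervals $I_j:=[(j-\frac1{10})D,(j+\frac1{10})D]$, $j\in\mathbb Z$. For $S\subset\mathbb Z$ we write $I_S:=\bigcup_{j\in S}I_j$. A point is **regular** if its distance to every slot endpoint is at least $n^{1/4}$. A set $P\subset\mathbb Z$ determines the mask with $c_i=1$ for $i\in I_P$ and $c_i=1+\epsilon$ otherwise.

Given $q$ and $\alpha$, a layer $q+\alpha h$ **represents** $S$ if $-\delta_1\le h\le1+\delta_1$ everywhere and $|h-\mathbf 1_{I_S}|\le\delta_1$ at all regular points.

**Proposition D.4.** *There are $q$ and $\alpha>0$ such that, for all sufficiently small $\epsilon$ with $\epsilon\omega\mu<0$, there exist four input words with the following properties for every $P\subset\mathbb Z$.*

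**(i)** *The word $\mathbf z^{\rm in}$ takes the constant layer $x_*$ to a layer that represents $P$.*

**(ii)** *For $k\in\{-2,0,2\}$, the word $\mathbf z^{(k)}$ takes every layer that represents a set $S$ to one that represents*

$$S':=P\cap\big(S+R+k+\{-1,0,1\}\big).$$

*These properties persist under sufficiently small perturbations of the words.*

**Proof.** Put

$$H_0:=\frac{2|\mu|^3(|u_+|+B)}{|\omega|(|\mu|-1)},\qquad H:=H_0+3.$$

These constants depend only on $f$. Apply Lemma D.3 with $\theta_0=0.005$, $\theta_1=0.01$, and $\delta'=\delta_1/2$, taking $\alpha,\beta$ small as specified below. The resulting restoring word is fixed from now on. All limits refer to $\epsilon\to0$ and are uniform in $P$, $S$, and the layer.

*The word.* Choose an odd integer $l$ such that

$$2\le|\epsilon\omega\mu^l/\beta|<2\mu^2.$$

Then $l\asymp\log n$ and $\varsigma:=\beta|\mu|^{-l}n^3\asymp n^{-2}$. The word $\mathbf z^{(k)}$ has five phases.

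1. A rescaling word changes the scale from $\alpha$ to $n^{-3}$.
2. An even number of steps at $\bar u$ leaves the scale unchanged.
3. One step at $u(\varsigma)$ changes the scale to $\beta\mu^{-l}$.
4. Then $l$ steps at $u_+$ bring the scale to $\beta$.
5. The restoring word is applied, with its first input decreased by $f(u_+)$.

We choose the length of phase 2 so that the total length $t_k$ of phases 1–4 satisfies $t_k\,\mathbb EJ=(R+k)D+O(1)$. In particular, $t_k=n+O(\sqrt n)$.

*The linear phases.* The distortions of phases 1–4 are $O(\alpha)$, $O(n^{-2})$, $O(n^{-1})$, and $O(\beta)$, respectively. We take $\alpha,\beta$ so small that $\varrho\le10^{-3}$ in Lemma D.2 for large $n$.

The sum of the $|b_t|$ over phases 1 and 2 is $O(n\cdot n^{-5}\cdot n^3)=o(1)$. In phase 3, $|b_t|=O(\varsigma(1+|u(\varsigma)|))=o(1)$ by Lemma D.1. The coefficients $b_t$ of phase 4 are $\epsilon\mu^l/\beta$ times the numbers

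$$u_+-f(u(\varsigma))\qquad\text{and}\qquad\mu^{-j}\big(u_+-f(u_+)\big),\quad1\le j<l.$$

Their moduli add up to at most $H_0$. Their sum is $(\epsilon\mu^l/\beta)(\omega+o(1))\le-2+o(1)$.

Lemma D.2 therefore applies. After phase 4 the layer is $f(u_+)+\beta\tilde h$ with $\|\tilde h\|_\infty\le H$. The mask terms from phase 4 are smoothed only $O(\log n)$ times, and a sum of $O(\log n)$ copies of $J$ is $o(n^{1/4})$ in probability. Thus, at points $s$ at distance at least $n^{1/4}/2$ from all slot endpoints,

$$\Big|\tilde h(s)-\mathcal K^{t_k}h(s)-\chi(s)\sum_tb_t\Big|\le10^{-3}+o(1). \tag{D.1}$$

Let $\Sigma_k$ be a sum of $t_k$ independent copies of $J$, so that $\mathcal K^{t_k}h(s)=\mathbb Eh(s-\Sigma_k)$. By the central limit theorem, the distribution function of $\Sigma_k/D-(R+k)$ converges uniformly to that of $Z/2$, where $Z$ is standard normal. Together with tightness, this shows that $s-\Sigma_k$ is irregular with probability $o(1)$, uniformly in $s$. For the points covered by (D.1) and large $n$, there are three cases.

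- If $s\in I_j$ with $j\in S'$, then $s-\Sigma_k\in I_S$ with probability at least $\mathbb P(2\le Z\le2.4)-o(1)>0.014$. Hence $\tilde h(s)\ge\theta_1$.
- If $s\in I_j$ with $j\in P\setminus S'$, that probability is at most $\mathbb P(|Z|\ge3.6)+o(1)<0.001$. Hence $\tilde h(s)\le\theta_0$.
- If $s\notin I_P$, then $\chi(s)=1$ and $\tilde h(s)<0$.

*The restoring phase.* Since this word is fixed, replacing the mask by the constant $1$ changes its output by $O(|\epsilon|)$. With the constant mask, a layer with values in a compact interval $V$ is sent to a layer with values in $G(V)$. Indeed, continuous maps send intervals to intervals, and $\mathcal K$ is an average. The normalized output therefore lies within $\delta_1/2+o(1)$ of $[0,1]$ everywhere.

If $s$ is regular, then on $(s-n^{1/4}/2,s]$ the function $\tilde h$ takes values in $[\theta_1,H]$ when $s\in I_{S'}$, and in $[-H,\theta_0]$ otherwise. Modify $\tilde h$ outside this window so that it takes values in the same interval everywhere. By Lemma B.1 this changes the output at $s$ by $o(1)$. The normalized output at $s$ is hence within $\delta_1/2+o(1)$ of $\mathbf 1_{I_{S'}}(s)$.

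This proves (ii), and the remaining margin allows the inputs to be perturbed. For (i), apply the same construction with initial base $x_*-\alpha$ and $h\equiv1$, so that $\mathcal K^{t_k}h\equiv1$ in (D.1). $\square$

## E The reduction: proof of Theorem 1.2

Apply Proposition D.4 with $\delta_1:=\min(10^{-3},\delta/100)$. We take $\epsilon$ small enough that $R\ge20$ and that every slot contains a regular integer. We perturb the four words so that they are rational in the original input units. These words and the numbers $q,\alpha,D,R$ are now constants.

### E.1 Tapes and clauses

A **tape** is a sequence of **pages** $P_0,\dots,P_m\subset\{0,\dots,6\}$. We write it in $P$ at the positions $(j_0+t)R+P_t$, for some integer $j_0$. Feed the line system with $\mathbf z^{\rm in}\mathbf z^{(k_1)}\cdots\mathbf z^{(k_m)}$. By Proposition D.4, after the $t$th shift the part of the represented set that lies on page $t$ is

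$$S_t=P_t\cap\big(S_{t-1}+k_t+\{-1,0,1\}\big),\qquad S_0=P_0.$$

No other page contributes, because $R\ge20$. Tapes written one after another thus run independently on the same input.

We take $P_0=\{2\}$ and build the rest of the tape from **clauses**. A clause stores a list of **left bits** and a list of **right bits**, and it has three parts.

1. The pages $\{1,3\},\{0,4\}$, read with zero shifts, turn $\{2\}$ into $\{0,4\}$.
2. Each bit occupies two pages. The first is $\{0,2,4,6\}$, with $2$ removed for a left bit equal to zero and $6$ removed for a right bit equal to zero. The second is $\{0,4\}$. The shifts $(0,0)$ **skip** the bit and preserve every subset of $\{0,4\}$. The shifts $(2,-2)$ **test** it: they delete $0$ if it is a zero left bit, delete $4$ if it is a zero right bit, and otherwise change nothing.
3. The pages $\{1,3\},\{2\}$, read with zero shifts, turn any nonempty subset of $\{0,4\}$ into $\{2\}$.

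The tape **accepts**, meaning that $S_m=\{2\}$, exactly when in every clause all the tested left bits are one or all the tested right bits are one.

### E.2 The data set

A **label cover** instance consists of a bipartite multigraph with edge set $E$ and no isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma\cup\{\bot\}$. A labeling $\sigma(\cdot)$ of the vertices by elements of $\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. The **value** $\mathrm{val}$ is the largest fraction of edges that can be satisfied. We use the following result.

**Theorem E.1 (Dinur and Steurer [15, Corollary 1.4]).** *For every constant $K'>0$, given an instance of size $\nu$ with $|\Sigma|\le\nu$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le(\log\nu)^{-K'}$.*

We take $K':=4K+3$, and all limits now refer to $\nu\to\infty$. The idea of encrypting shares of the target with long random keys, only a few of which fit in a small predictor, is due to Hirahara [16]. We use a version that needs one lookup per key, so that a tape can decode it with constant overhead.

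Put $Q:=|\Sigma|$ and $\Lambda:=4Q\nu^5$. For every vertex $w$ and label $\sigma$, draw an independent uniform **table** $\psi_{w,\sigma}\in\{\pm1\}^{\deg(w)\Lambda}$. Given the tables, an **example** is generated as follows. Draw uniformly and independently an edge $e=(u,v)$, a target $y\in\{\pm1\}$, signs $\xi(\sigma)$ for $\sigma\in\Sigma\cup\{\bot\}$, and a position $r_{w,\sigma}$ in each table of $u$ and $v$. Set

$$b_{u,\sigma}:=\xi(\pi_e(\sigma))\,\psi_{u,\sigma}(r_{u,\sigma}),\qquad b_{v,\sigma}:=y\,\xi(\sigma)\,\psi_{v,\sigma}(r_{v,\sigma}).$$

The visible part of the example is $(e,r,b)$.

We encode it as an input word for the following layout. For each vertex $w$, divide the positions $1,\dots,\deg(w)\Lambda$ into groups of size $Q$. Each group has one clause. Its $Q$ left bits are indexed by the labels, and its $2Q$ right bits by the pairs formed by a position in the group and a sign.

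For each $w\in\{u,v\}$ and $\sigma\in\Sigma$, the input tests the left bit $\sigma$ and the right bit $(r_{w,\sigma},b_{w,\sigma})$ in the clause of $w$ that contains $r_{w,\sigma}$. It skips all other bits. If two of these queries fall in one clause, it skips everything. Such a **collision** has probability at most $Q^3/\Lambda=o(1)$.

The layout has $O(|E|\Lambda)$ pages, so the input has length $T=O(|E|\Lambda)$. Put $N:=C_0|E|\Lambda$, where $C_0$ is a large integer constant. The data set consists of $N^2$ examples drawn independently with the same tables. It is generated in randomized polynomial time.

### E.3 Satisfiable instances

Suppose that $\sigma(\cdot)$ satisfies every edge. Define two tapes, indexed by $\pm$. In every clause of $w$, the left bit $\sigma$ is one if and only if $\sigma\ne\sigma(w)$. The right bit $(r,b)$ is one if and only if $b=\pm\psi_{w,\sigma(w)}(r)$.

In the absence of a collision, all the queries with $\sigma\ne\sigma(w)$ are passed. The tape $\pm$ therefore accepts exactly when

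$$\xi(\sigma(v))=\pm1\quad\text{and}\quad y\,\xi(\sigma(v))=\pm1.$$

The number of accepting tapes is thus $(1+y)/2$.

Write $k_0$ copies of each tape in the part $(N/2,N]$ of the mask, where $k_0$ is a constant. If $C_0$ is large, they fit. Moreover, by Lemma B.1 with $\rho=L$ and a small fixed $\kappa$, the TDR and the line system then differ there by at most

$$(2B/L)\,\Omega^Te^{-\kappa N/2}\le\alpha\delta_1.$$

Choose one regular neuron in the final slot of each tape and use the readout

$$\hat y:=-1+\frac2{k_0}\sum_{i\ \rm chosen}\frac{x_T(i)-q}\alpha.$$

We have $|\hat y-y|\le8\delta_1$ without a collision and $|\hat y-y|\le5$ in any case. The penalty is $8\lambda/(k_0\alpha^2)$. With probability $1-o(1)$, collisions form a fraction $o(1)$ of the data and the empirical variance of $y$ is at least $1/2$. In that event

$$\mathcal E\le2\Big(64\delta_1^2+\frac{8\lambda}{k_0\alpha^2}+o(1)\Big)\le\delta$$

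for a sufficiently large constant $k_0$. This is case (i) of the theorem.

### E.4 Instances of small value

**Lemma E.2.** *Let $\mathcal F$ be a family of functions of $(e,r,b)$ with values in $[-1,1]$, chosen independently of the tables. If $\log|\mathcal F|\le g|E|\Lambda$ with $g\ge1$, then*

$$\mathbb E\max_{\varphi\in\mathcal F}\mathbb E[\varphi\,y\mid\psi]\le2\nu^{-1/2}+2g^{1/2}\,\mathrm{val}^{1/4}.$$

**Proof.** Let $\varphi^*$ be a maximizer, chosen as a function of $\psi$. Index the tables by $i=1,\dots,m$, so that $m\le2\nu^2$. We repeatedly use that a sign with mean $\beta$ has relative entropy between $\beta^2/2$ and $\beta^2$ with respect to a uniform sign.

*Step 1: approximate independence.* We use the conditioning argument of [17, 18]. A **probe** $V=(V_i)$ reveals an independent uniform position of each table, together with the entry at that position. Let $V,V^{(1)},V^{(2)},\dots$ be probes that are independent given $\psi$, and let $Z_t:=(\varphi^*,V^{(1)},\dots,V^{(t)})$.

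The triples $(Z_t,V_i,V_{<i})$ and $(Z_t,V_i,V^{(t+1)}_{<i})$ have the same law. By the chain rule,

$$\sum_{t=0}^{m\nu-1}I(V_i;V_{<i}\mid Z_t)\le I(V_i;V^{(1)},\dots,V^{(m\nu)}\mid\varphi^*)\le\log2.$$

The last bound holds because the position in $V_i$ is independent of $\varphi^*$ and of the other probes. Summing over $i$, we find $t<m\nu$ such that $Z:=Z_t$ satisfies $\sum_iI(V_i;V_{<i}\mid Z)\le1/\nu$.

By Pinsker's inequality, the law of $(Z,V)$ is within $\nu^{-1/2}$ in total variation of the law in which the $V_i$ are independent given $Z$, with the same conditional marginals. An example is a function of $V$ and of the independent variables $e,y,\xi$. Passing to this **product law** therefore changes $\mathbb E[\varphi^*y]$ by at most $2\nu^{-1/2}$.

*Step 2: the information budget.* Define

$$\beta_i(r):=\mathbb E[\psi_i(r)\mid Z],\qquad p_i:=\mathbb E_r\,\beta_i(r)^2,\qquad\Pi_w:=\sum_\sigma p_{w,\sigma}.$$

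Since the probe positions are independent of the tables,

$$I(\psi;Z)\le\log|\mathcal F|+m^2\nu\log2\le2g|E|\Lambda.$$

Since the table entries are independent,

$$I(\psi;Z)\ge\sum_{i,r}I(\psi_i(r);Z)\ge\frac\Lambda2\,\mathbb E\sum_w\deg(w)\Pi_w.$$

For a uniform edge $(u,v)$ it follows that

$$\mathbb E\sqrt{\Pi_u\Pi_v}\le\tfrac12\mathbb E[\Pi_u+\Pi_v]\le2g. \tag{E.1}$$

*Step 3: information about the target.* Work under the product law and condition on $Z,e,r$. Write $\beta_i$ for $\beta_i(r_i)$, and let $\bar\xi(\sigma'):=\mathbb E[\xi(\sigma')\mid b_u]$, where $b_u:=(b_{u,\sigma})_\sigma$.

The vector $b_u$ is independent of $y$. Given $(y,b_u)$, the signs $b_{v,\sigma'}$ are independent, with means $y\,\bar\xi(\sigma')\beta_{v,\sigma'}$. Comparing their law with the uniform law gives

$$I(y;b)\le\sum_{\sigma'\in\Sigma}\beta_{v,\sigma'}^2\,\mathbb E\,\bar\xi(\sigma')^2.$$

Only the signs $b_{u,\sigma}$ with $\pi_e(\sigma)=\sigma'$ carry information about $\xi(\sigma')$, and they are independent given $\xi(\sigma')$. The same comparison yields

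$$\tfrac12\mathbb E\,\bar\xi(\sigma')^2\le I(\xi(\sigma');b_u)\le\sum_{\sigma:\,\pi_e(\sigma)=\sigma'}\beta_{u,\sigma}^2.$$

The conditional expectation of $\varphi^*y$ is at most $\mathbb E|\mathbb E[y\mid b]|\le\sqrt{2I(y;b)}$. Averaging over the independent positions and using Jensen's inequality, we obtain

$$\mathbb E[\varphi^*y\mid Z,e]\le\min\big(1,2\sqrt{A_e}\big)\le(4A_e)^{1/4},\qquad A_e:=\sum_{\sigma:\,\pi_e(\sigma)\ne\bot}p_{u,\sigma}\,p_{v,\pi_e(\sigma)}.$$

*Step 4: decoding a labeling.* Given $Z$, label each vertex $w$ independently, choosing $\sigma$ with probability $p_{w,\sigma}/\Pi_w$, or arbitrarily if $\Pi_w=0$. This shows that $\mathbb E[A_e/(\Pi_u\Pi_v)]\le\mathrm{val}$, with the convention $0/0=0$. By the Cauchy-Schwarz inequality and (E.1),

$$\mathbb EA_e^{1/4}\le\Big(\mathbb E\sqrt{A_e/(\Pi_u\Pi_v)}\Big)^{1/2}\Big(\mathbb E\sqrt{\Pi_u\Pi_v}\Big)^{1/2}\le\mathrm{val}^{1/4}(2g)^{1/2}.$$

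Together with Steps 1 and 3, this proves the lemma. $\square$

Now suppose that $\mathrm{val}\le(\log\nu)^{-4K-3}$, and put $N':=N(\log N)^K$. For targets $\pm1$ and at most $N'$ neurons, an optimal readout in (3) satisfies $\|\mathbf W\|^2\le1/\lambda$ and $|w_0|\le1+B\sqrt{N'/\lambda}$. Rounding its coefficients to a grid of mesh $(N')^{-2}$ changes all predictions by $o(1)$.

Let $\mathcal F$ consist of the zero function and of the predictors, clipped to $[-1,1]$, given by all such grid readouts and all the masks in case (ii). This family does not depend on the tables, and

$$\log|\mathcal F|=O\big(N(\log N)^{2K}\big)\le(\log\nu)^{2K+1}|E|\Lambda.$$

Lemma E.2 and Markov's inequality show that $\max_{\varphi\in\mathcal F}\mathbb E[\varphi y\mid\psi]=o(1)$ with probability $1-o(1)$. By Hoeffding's inequality and a union bound, the same holds for the empirical means over the $N^2$ examples.

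If a mask in case (ii) had capacity larger than $\delta$, then some $\varphi\in\mathcal F$ would have empirical mean square error at most $1-\delta+o(1)$, because clipping cannot increase the error. Since $(\varphi-y)^2\ge1-2\varphi y$, the empirical mean of $\varphi y$ would be at least $\delta/2-o(1)$. This is a contradiction for large $\nu$. Case (ii) therefore holds with probability $1-o(1)$, which completes the proof of Theorem 1.2. $\square$
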